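# A Short Proof of the Optimal Spectrum Balancing Theorem Under Its Continuity Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—Crosstalk makes the design of transmit spectra for digital subscriber lines (DSL) a nonconvex problem. Cendrillon, Yu, Moonen, Verlinden, and Bostoen showed that their optimal spectrum balancing algorithm solves it, provided that total power varies continuously with the Lagrange multipliers. This paper gives a shorter proof under the same assumption, for any number of users. The output is optimal when the user whose rate is maximized has positive weight. If ties are explored, varying the weights finds every operating point on the upper boundary of the convex hull of the rate region. Examples show that continuity, the positive weight, and the exploration of ties are all needed. Without continuity, the same proof gives optimality for power budgets that are off by at most the largest jump in total power. For two users, this jump is bounded in terms of the number of simultaneously tied tones.**

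***Index Terms*—Bisection, digital subscriber line (DSL), dual decomposition, nonconvex optimization, spectrum balancing.**

## I. Introduction

CROSSTALK couples the data rates of the lines in a DSL binder, and the power budget of each modem couples its tones. The *optimal spectrum balancing* algorithm of Cendrillon *et al.* [1] removes the second coupling by putting a price on each user's power. The tones are optimized separately, and the prices are set by nested bisections.

The main result of [1], its Theorem 3, states that the resulting spectra are optimal and that varying a weight finds all optimal operating points on the convex hull of the rate region. The theorem is meant for small tone spacing. This enters the proof as the property that the total power tested by each bisection is continuous in the multiplier, for which [1, Lemma 2] gives an informal argument.

The proof in [1] treats each bisection as the solver of its own constrained problem. It shows that power is monotone in the multiplier and deduces that a generic one-multiplier routine is optimal. It then matches each level of the algorithm to that routine through a partially maximized objective function.

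This paper shows that the intermediate problems can be dropped, and monotonicity with them. A bisection keeps one trial on each side of its power budget, whether or not the power is monotone. What it achieves is therefore a closed condition on the spectra and multipliers. The outer levels only take limits of what the inner levels return, so they preserve this condition. Optimality needs to be considered just once, at the end, where one identity gives both halves of the theorem.

The complete proof is in the Appendix. It covers any number of users, and its only outside ingredients are compactness and the separation of convex sets. As in [1], exact optimality requires continuity, and tied optima must be explored to find all operating points. The one case of the original statement that is excluded gives zero weight to the user whose rate is maximized, and the statement is false in that case. Continuity does not follow from small tone spacing alone, so the theorem is stated in a form that also covers discontinuous power, at no extra cost in the proof.

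The tools are classical. The final identity is Everett's multiplier argument [2], and the bracketing is Bolzano's proof of the intermediate value theorem. The weights come from a supporting hyperplane, as in [1, Theorem 2]. The multipliers are bounded by the usual comparison with a strictly feasible point, which Manieri *et al.* [3] also use in their study of dual bisection for one constraint. The contribution here is the treatment of the nested levels, together with the resulting error bounds.

A related line of work studies the duality gap through time sharing [4], Lyapunov's convexity theorem [5], [6], or the Shapley–Folkman lemma [7]. None of these is needed here. A zero gap also does not make the output of the algorithm optimal, as Section V-A shows. The difficulty of recovering spectra from optimal multipliers was pointed out by Tsiaflakis *et al.* [8].

Sections II and III give the model and the problem. Section IV states the algorithm and the theorem. Section V examines the assumptions and the role of the tone spacing, and is not used in the proof of the theorem. Section VI concludes.

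## II. System Model

There are $N$ users and $K$ tones. User $n$ transmits with power spectral density (PSD) $s_k^n$ on tone $k$. The vector $\mathbf{s}_k \triangleq (s_k^1,\ldots,s_k^N)$ is chosen from a set $\mathbb{S}_k$, which incorporates any spectral masks. A PSD combination is an element $\mathbf{s}$ of $\mathbb{S}\triangleq\prod_k\mathbb{S}_k$.

With crosstalk treated as noise, the usual bitloading is

$$b_k^n(\mathbf{s}_k)=\min\left(b_{\max},\ \log_2\left(1+\frac{1}{\Gamma}\frac{|h_k^{n,n}|^2s_k^n}{\sum_{m\ne n}|h_k^{n,m}|^2s_k^m+\sigma_k^n}\right)\right) \tag{1}$$

where $h_k^{n,m}$ is the channel from transmitter $m$ to receiver $n$, $\sigma_k^n>0$ is the noise PSD, and $\Gamma$ is the gap to capacity.

Only two properties of the model are used:

- Each $\mathbb{S}_k$ is a compact subset of $[0,\infty)^N$ containing $\mathbf{0}$.
- Each $b_k^n$ is continuous and nonnegative on $\mathbb{S}_k$.

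This covers PSDs that vary freely under a mask. It also covers the finite sets that [1] uses for continuous and discrete bitloading, with any nonnegative table of bitloadings.

With the symbol rate normalized to one, the rate and total power of user $n$ are

$$R_n(\mathbf{s})\triangleq\sum_k b_k^n(\mathbf{s}_k),\qquad p_n(\mathbf{s})\triangleq\sum_k s_k^n.$$

The corresponding vectors over users are $\mathbf{b}_k$, $\mathbf{R}$, and $\mathbf{p}$. Vector inequalities are componentwise.

## III. Spectrum Management

### A. Spectrum Management Problem

User $n$ has the budget $P_n\triangleq\overline{P}_n/\Delta_f>0$, where $\overline{P}_n$ is the available power and $\Delta_f$ is the tone spacing. A PSD combination is *feasible* if $\mathbf{p}(\mathbf{s})\le\mathbf{P}$. The problem is

$$\max_{\mathbf{s}\in\mathbb{S}}\ R_N(\mathbf{s})\quad\text{s.t.}\quad \mathbf{p}(\mathbf{s})\le\mathbf{P},\quad R_n(\mathbf{s})\ge R_n^{\text{target}}\ \ \forall n<N. \tag{2}$$

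For $N=2$, this is problem (14) of [1].

### B. Rate Region

The rate region $\mathbb{X}$ consists of all $\mathbf{r}$ with $\mathbf{0}\le\mathbf{r}\le\mathbf{R}(\mathbf{s})$ for some feasible $\mathbf{s}$. An operating point lies *on the convex hull* if no point of $\operatorname{conv}\mathbb{X}$ is strictly larger in every coordinate. The term thus refers to the upper boundary, as it does in the proof of [1, Theorem 2].

## IV. Optimal Spectrum Balancing

### A. Dual Decomposition

Fix weights $\mathbf{w}\ge\mathbf{0}$ that sum to one, and let $W(\mathbf{s})\triangleq\mathbf{w}\cdot\mathbf{R}(\mathbf{s})$. For multipliers $\boldsymbol{\lambda}\ge\mathbf{0}$, the Lagrangian is

$$L(\mathbf{s},\boldsymbol{\lambda})\triangleq W(\mathbf{s})-\boldsymbol{\lambda}\cdot\mathbf{p}(\mathbf{s})=\sum_kL_k(\mathbf{s}_k,\boldsymbol{\lambda}) \tag{3}$$

where $L_k(\mathbf{s}_k,\boldsymbol{\lambda})\triangleq\mathbf{w}\cdot\mathbf{b}_k(\mathbf{s}_k)-\boldsymbol{\lambda}\cdot\mathbf{s}_k$.

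Call the pair $(\mathbf{s},\boldsymbol{\lambda})$ *matched* if $\mathbf{s}_k$ maximizes $L_k(\cdot,\boldsymbol{\lambda})$ on every tone. By (3), this is the same as saying that $\mathbf{s}$ maximizes $L(\cdot,\boldsymbol{\lambda})$ over $\mathbb{S}$.

### B. Algorithm

Algorithm 1 is the algorithm of [1], written recursively and reporting its multipliers along with its PSDs. The value of a bisection "at convergence" is taken to be any limit point of its iterates, which is their limit if they converge. Ties and limit points are chosen by an arbitrary fixed rule. Lemma 1 in the Appendix shows that every call returns a pair.

---

**Algorithm 1** Optimal spectrum balancing [1] for weights $\mathbf{w}$

**Main function:** return the pair $(\mathbf{s},\boldsymbol{\lambda})$ given by $\text{level}_1$.

**Function** $\text{level}_n(\lambda_1,\ldots,\lambda_{n-1})$, for $n\le N$

A *trial* at $x>0$ obtains a pair $(\mathbf{s},\boldsymbol{\lambda})$ from $\text{level}_{n+1}(\lambda_1,\ldots,\lambda_{n-1},x)$ and measures $\varphi(x)\triangleq p_n(\mathbf{s})$.

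1. Set $x^-=0$ and $x^+=1$.
2. While $\varphi(x^+)>P_n$, double $x^+$.
3. Repeat: set $x=(x^-+x^+)/2$; if $\varphi(x)>P_n$, set $x^-=x$; otherwise set $x^+=x$.
4. Return a limit point of the sequence of pairs obtained in step 3.

**Function** $\text{level}_{N+1}(\boldsymbol{\lambda})$

Maximize $L_k(\cdot,\boldsymbol{\lambda})$ on each tone and return $(\mathbf{s},\boldsymbol{\lambda})$.

---

Let $\eta$ be the largest relative jump of the tested powers,

$$\eta\triangleq\sup\ \limsup_{y,z\to x}\frac{|\varphi(y)-\varphi(z)|}{P_n} \tag{4}$$

where the supremum is over the levels $n\le N$, their positive arguments, and $x>0$. Under the continuity assumption of [1], $\eta=0$.

The algorithm is said to *find* a feasible PSD combination $\mathbf{t}$ if, at the returned multipliers, $(\mathbf{t},\boldsymbol{\lambda})$ is matched and $p_n(\mathbf{t})=P_n$ whenever $\lambda_n>0$. Such a $\mathbf{t}$ differs from the output only in the resolution of per-tone ties. This follows the convention in the proof of [1, Theorem 1] that all tied optima are examined.

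*Theorem 1:* Algorithm 1 has the following properties.

1. For each $\mathbf{w}$, there are budgets $\mathbf{P}'$ with $|P_n'-P_n|\le\eta P_n$ for all $n$, such that the output $\mathbf{s}$ maximizes $W$ subject to $\mathbf{p}\le\mathbf{P}'$. If $w_N>0$, then $\mathbf{s}$ solves (2) with these budgets and with $R_n^{\text{target}}=R_n(\mathbf{s})$. In particular, if $\eta=0$, both statements hold for the prescribed budgets $\mathbf{P}$.
2. Suppose that $\eta=0$ for every $\mathbf{w}$. Then every feasible PSD combination whose operating point lies on the convex hull is found for some $\mathbf{w}$. If $\mathbb{X}$ is convex, this includes every solution of (2), for any target rates.

*Proof:* The proof is given in the Appendix. ■

Theorem 3 of [1] is the case $N=2$, $\mathbf{w}=(w,1-w)$, and $\eta=0$. At the endpoint $w=1$, the output maximizes $R_1$ but need not solve (2), as Section V-B shows.

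## V. Performance

This section first shows that the provisos of Theorem 1 are needed, and then bounds the error when $\eta>0$. Both examples have two users, no crosstalk, $b_{\max}\ge1$, and $|h_k^{n,n}|^2=\Gamma\sigma_k^n$ on every tone.

### A. Need for Continuity

Use discrete bitloading, so that $j$ bits require the PSD $2^j-1$, with a flat mask that allows at least one bit. Let $K$ be even, $P_1=P_2=K/2$, and $\mathbf{w}=(1/3,2/3)$. Increasing $K$ corresponds to reducing the tone spacing at fixed bandwidth and power.

On each tone, user $n$ maximizes $w_nj-\lambda_n(2^j-1)$. A tie requires $\lambda_n=w_n2^{-j}$ for some $j$. This never occurs in a trial, because the trial multipliers are dyadic rationals. Each user therefore loads the same number of bits on all tones, both in the trials and in their limit points.

It follows that the output either is zero or has $p_n\ge K>P_n$ for some $n$. Neither solves (2), since each user can achieve the rate $K/2$ by loading one bit on half of the tones. That allocation meets the budgets exactly and is matched with $\boldsymbol{\lambda}=\mathbf{w}$, so the duality gap is zero. Thus small tone spacing and a zero gap, even together, cannot replace continuity.

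### B. Zero Weights and Ties

Let $\mathbb{S}_k=[0,1]^2$ and $P_1=P_2=K$. A trial at $x$ gives user $n$ the PSD $w_n/(x\ln2)-1$, clipped to $[0,1]$. Hence $\eta=0$ for every $\mathbf{w}$. No budget is ever exceeded, so the multipliers tend to zero. The output has $R_n=K$ if $w_n>0$, and $R_n=0$ otherwise.

The rate region is $[0,K]^2$. For $\mathbf{w}=(1,0)$, the output rates are $(K,0)$, which do not solve (2). The points $(r,K)$ with $0<r<K$ are optimal and lie on the convex hull, but they are reached only by exploring ties.

### C. Small Tone Spacing

On a finite PSD grid, $\varphi$ is continuous only if it is constant, so the case $\eta>0$ matters in practice. Let $W^*$ be the largest feasible weighted rate sum.

*Corollary 1:* For every $N$ and $\mathbf{w}$, the output satisfies $\mathbf{p}(\mathbf{s})\le(1+\eta)\mathbf{P}$ and $W(\mathbf{s})\ge(1-\eta)W^*$.

*Proof:* The power bound is part of Theorem 1, and the rate bound is trivial if $\eta\ge1$. Otherwise, Lemma 1 gives $W^*\le L(\mathbf{s},\boldsymbol{\lambda})+\boldsymbol{\lambda}\cdot\mathbf{P}$ and $L(\mathbf{s},\boldsymbol{\lambda})\ge0$. Lemma 2 gives $(1-\eta)\boldsymbol{\lambda}\cdot\mathbf{P}\le\boldsymbol{\lambda}\cdot\mathbf{p}(\mathbf{s})$. Hence

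$$(1-\eta)W^*\le L(\mathbf{s},\boldsymbol{\lambda})+\boldsymbol{\lambda}\cdot\mathbf{p}(\mathbf{s})=W(\mathbf{s}).\qquad ■$$

In Section V-A, all tones switch at the same multiplier. For two users with bounded PSDs, a large jump can arise only when many tones are tied at once.

*Theorem 2:* Let $N=2$, fix $\mathbf{w}$, and let all allowed PSD levels be at most $s_{\max}$. Suppose that, for each $\boldsymbol{\lambda}\ge\mathbf{0}$, at most $J$ tones have more than one maximizer of $L_k$. Then

$$\eta\le\frac{2J\Delta_f\,s_{\max}}{\min(\overline{P}_1,\overline{P}_2)}. \tag{5}$$

*Proof:* Two PSD combinations matched with the same multipliers differ on at most $J$ tones. Their total powers thus differ by at most $d\triangleq Js_{\max}$ per user. It suffices to show that no jump of $\varphi$ exceeds $2d$.

Take two sequences of trials that tend to $x$ and realize the upper limit in (4). By Lemma 1 and compactness, we may assume that their pairs converge to matched pairs $(\mathbf{s},\boldsymbol{\lambda})$ and $(\mathbf{s}',\boldsymbol{\lambda}')$. If $\boldsymbol{\lambda}=\boldsymbol{\lambda}'$, as always holds at level 2, the jump is at most $d$. The remaining case is level 1 with $\boldsymbol{\lambda}=(x,\mu)$ and $\boldsymbol{\lambda}'=(x,\mu')$, where we may assume $\mu<\mu'$.

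The multipliers returned by any call of level 2 are matched with a PSD combination having $p_2\le P_2$, namely a limit point of the trials at $x^+$. If the returned $\lambda_2$ is positive, the trials at $x^-$ likewise give one with $p_2\ge P_2$. Since $\mu'>0$, taking limit points along the two sequences gives matched pairs $(\mathbf{u},\boldsymbol{\lambda})$ and $(\mathbf{v},\boldsymbol{\lambda}')$ with $p_2(\mathbf{u})\le P_2\le p_2(\mathbf{v})$. Then

$$L(\mathbf{u},\boldsymbol{\lambda}')-L(\mathbf{v},\boldsymbol{\lambda}')=\big[L(\mathbf{u},\boldsymbol{\lambda})-L(\mathbf{v},\boldsymbol{\lambda})\big]+(\mu'-\mu)\big[p_2(\mathbf{v})-p_2(\mathbf{u})\big]\ge0.$$

So $\mathbf{u}$ is matched with $\boldsymbol{\lambda}'$ as well as with $\boldsymbol{\lambda}$. Both $p_1(\mathbf{s})$ and $p_1(\mathbf{s}')$ are therefore within $d$ of $p_1(\mathbf{u})$. ■

On finite grids, a small $J$ can be enforced by perturbing the data. This device is borrowed from online allocation [9], [10].

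*Corollary 2:* Let $N=2$, and let the sets $\mathbb{S}_k$ be finite with levels at most $s_{\max}$. Fix $\mathbf{w}$ and $\epsilon>0$. Add independent random numbers, uniform on $[0,\epsilon/K]$, to all tabulated values $b_k^n(\mathbf{s}_k)$, and run Algorithm 1. With probability one, in terms of the unperturbed rates,

$$\mathbf{p}(\mathbf{s})\le(1+\eta_0)\mathbf{P},\qquad W(\mathbf{s})\ge(1-\eta_0)W^*-\epsilon$$

where $\eta_0\triangleq4\Delta_f\,s_{\max}/\min(\overline{P}_1,\overline{P}_2)$.

*Proof:* A tie between two given elements of $\mathbb{S}_k$ is a linear equation in $(\lambda_1,\lambda_2)$ with fixed coefficients and a random right-hand side. For ties on three distinct tones, the right-hand sides are independent and have densities. The three equations are solvable only if the right-hand sides lie in a fixed proper subspace of $\mathbb{R}^3$, which has probability zero.

There are finitely many such triples, so Theorem 2 applies almost surely with $J=2$. The perturbation raises each weighted rate sum by between $0$ and $\epsilon$, and the result follows from Corollary 1. ■

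For fixed masks and available powers, $\eta_0$ is proportional to the tone spacing and does not depend on the channel.

## VI. Conclusion

Under the continuity assumption of [1], the optimality of spectrum balancing follows from bracketing each power budget, passing to limits, and applying one identity. The user whose rate is maximized must have positive weight, and ties must be explored to find all operating points on the convex hull. Without continuity, the relative errors in power and in weighted rate are at most the largest relative jump in power. This jump was bounded in terms of the tone spacing for two users only, and a corresponding bound for more users is left open.

## Appendix
## Proof of Theorem 1

Two properties of the returned pair are established first. The theorem then follows from identity (7).

*Lemma 1:* Every call in Algorithm 1 returns a matched pair with $L(\mathbf{s},\boldsymbol{\lambda})\ge0$. Every multiplier chosen by level $n$ is at most $\max(1,2M/P_n)$, where $M\triangleq\max_{\mathbb{S}}W$.

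*Proof:* Any matched pair satisfies $L(\mathbf{s},\boldsymbol{\lambda})\ge L(\mathbf{0},\boldsymbol{\lambda})\ge0$, and hence $\lambda_np_n(\mathbf{s})\le M$. Level $N+1$ returns matched pairs by definition.

Suppose the lemma holds for the levels after $n$. At level $n$ we then have $\varphi(x)\le M/x$, so the doubling stops within the stated bound. The trial pairs lie in a compact set and have a limit point. That point is matched because $L$ is continuous. ■

*Lemma 2:* For every $n$, the output of Algorithm 1 satisfies

$$|p_n(\mathbf{s})-P_n|\le\eta P_n\qquad\text{or}\qquad\big(\lambda_n=0\ \text{ and }\ p_n(\mathbf{s})\le P_n\big). \tag{6}$$

*Proof:* Consider a call of level $n$. If $x^-$ stays at zero, then every trial in step 3 has $\varphi(x)\le P_n$, and $x\to0$. The returned pair satisfies the second alternative.

Otherwise, $x^-$ and $x^+$ have a common positive limit, and eventually $\varphi(x^+)\le P_n<\varphi(x^-)$. The latest trial point $x$ is one of these two endpoints, so

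$$|\varphi(x)-P_n|\le\varphi(x^-)-\varphi(x^+).$$

By (4), the returned pair satisfies the first alternative.

The pairs satisfying (6) form a closed set, and the enclosing levels only take limit points. Hence (6) also holds for the final output. ■

*Proof of part 1:* Set $P_n'=p_n(\mathbf{s})$ if the first alternative in (6) holds, and $P_n'=P_n$ otherwise. Then $|P_n'-P_n|\le\eta P_n$, $\mathbf{p}(\mathbf{s})\le\mathbf{P}'$, and $\boldsymbol{\lambda}\cdot\mathbf{p}(\mathbf{s})=\boldsymbol{\lambda}\cdot\mathbf{P}'$. By (3), every $\mathbf{t}\in\mathbb{S}$ satisfies

$$W(\mathbf{s})-W(\mathbf{t})=\sum_k\big[L_k(\mathbf{s}_k,\boldsymbol{\lambda})-L_k(\mathbf{t}_k,\boldsymbol{\lambda})\big]+\sum_n\lambda_n\big[P_n'-p_n(\mathbf{t})\big]. \tag{7}$$

If $\mathbf{p}(\mathbf{t})\le\mathbf{P}'$, every term on the right is nonnegative, so $W(\mathbf{t})\le W(\mathbf{s})$. If also $R_n(\mathbf{t})\ge R_n(\mathbf{s})$ for all $n<N$, then $w_NR_N(\mathbf{t})\le w_NR_N(\mathbf{s})$. For $w_N>0$, this is optimality in (2). ■

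*Proof of part 2:* Let $\mathbf{t}$ be feasible, with $\mathbf{R}(\mathbf{t})$ on the convex hull. The sets $\operatorname{conv}\mathbb{X}$ and $\mathbf{R}(\mathbf{t})+(0,\infty)^N$ are then disjoint. Two disjoint nonempty convex subsets of $\mathbb{R}^N$ are weakly separated by a hyperplane [11, Sec. 2.5.1], so some $\mathbf{w}\ne\mathbf{0}$ satisfies

$$\mathbf{w}\cdot\mathbf{r}\le\mathbf{w}\cdot(\mathbf{R}(\mathbf{t})+\mathbf{z})\qquad\forall\,\mathbf{r}\in\mathbb{X},\ \mathbf{z}\in(0,\infty)^N.$$

Letting each coordinate of $\mathbf{z}$ grow shows that $\mathbf{w}\ge\mathbf{0}$. Normalize $\mathbf{w}$ and run Algorithm 1 with these weights. Since $\eta=0$, we have $\mathbf{P}'=\mathbf{P}$, and the output $\mathbf{s}$ is feasible. Taking $\mathbf{r}=\mathbf{R}(\mathbf{s})$ and $\mathbf{z}\to\mathbf{0}$ gives $W(\mathbf{s})\le W(\mathbf{t})$. All the nonnegative terms in (7) therefore vanish, which says exactly that $\mathbf{t}$ is found.

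Finally, if $\mathbf{t}$ solves (2), no point of $\mathbb{X}$ is strictly larger than $\mathbf{R}(\mathbf{t})$ in every coordinate. When $\mathbb{X}$ is convex, $\mathbf{R}(\mathbf{t})$ thus lies on the convex hull. ■
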